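# A Constant-Factor Sandwich for Targeted Activation Probability under Bounded Group Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user may be persuaded more easily by a group of friends than by its members separately. Such group influence destroys submodularity, and the Sandwich strategy then gives only data-dependent guarantees. We study the Linear Threshold model with weights on groups. We assume that the group weight involving a neighbor is at most a constant C times the product of that neighbor's own weight and the probability that the user ignores all neighbors. We prove that, given that a target is activated, a single seed suffices with probability at least 1/K. The constant K is very large, but it depends only on C. Thus, as a function of the seed set, the activation probability lies between two submodular functions with ratio K on every directed network. For fixed C, we obtain a fully polynomial randomized approximation scheme for this probability, however small it is, and a constant-factor algorithm for seed selection. If users need not have any probability of ignoring their neighbors, both problems are NP-hard to approximate within nearly exponential factors, even for arbitrarily weak group influence.**

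***Index Terms*—Online social networks, targeted activation probability, complex contagion, sandwich approximation.**

## I. Introduction

Many tasks in online social networks concern one particular user. Zhang, Guo, Yang and Wu [1] formulated the Targeted Activation Probability Maximization (TAPM) problem, in which a message must reach a given target through selected intermediate users. They estimate the objective by backtracking from the target, and they optimize it with the Sandwich strategy [2].

Their work shows two difficulties that are common to non-submodular diffusion problems. First, the approximation ratio depends on the data, because no close pair of submodular bounds is available. Second, the running time contains a factor $1/p$, where $p$ is an activation probability that can be exponentially small.

Both difficulties become more serious for complex contagions [3]. Suppose that a scholar seldom forwards an invitation received from one colleague, but usually forwards it when two colleagues recommend it. Two seeds can then achieve more than the sum of what they achieve separately. One expects this advantage to multiply along a long cascade, and the known hardness results exploit exactly this effect [4], [5].

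We show that in the Linear Threshold (LT) model with group weights, the advantage stays bounded under two natural conditions. Every member of a group must have some influence alone, and a user who responds to groups must have some chance of refusing. Inequality (1) below makes this precise with one constant $C$. Our contributions are as follows.

1) We prove a single-seed principle. For every network satisfying (1), every seed set $S$ and every target $t$,
$$\Pr[\text{one seed of }S\text{ alone activates }t]\ \ge\ \frac1K\,\Pr[S\text{ activates }t],$$
where $K$ depends only on $C$. The left side is submodular in $S$, so the sandwich is independent of the data.

2) For fixed $C$, we give a fully polynomial randomized approximation scheme (FPRAS) for the activation probability. It also evaluates the TAPM objective in this model without the factor $1/p$. We further give a $(1-1/e-\varepsilon)/K$ approximation for seed selection.

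3) We show that neither condition can be dropped. In particular, fix any positive bound on the ratio of group weight to individual weight, and let every user have total incoming weight at most $\rho$. Our algorithms apply for every fixed $\rho<1$. At $\rho=1$, both problems are NP-hard to approximate within $2^{n^{1-\gamma}}$ for every $\gamma>0$.

The optimization guarantee concerns the choice of seeds. We do not claim a ratio for choosing the intermediate users of TAPM.

Section II discusses earlier work. Section III gives the model and the hardness result. Section IV proves the sandwich, Section V analyzes the algorithms, and Section VI concludes. Table I collects the main notation.

**TABLE I. Notation**

| Variable | Description |
|---|---|
| $V,\ n$ | the users and their number |
| $w_{T,v}$ | the weight of group $T$ on user $v$ |
| $d_v$ | the probability that $v$ ignores all neighbors |
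| $F_t(S)$ | the probability that seed set $S$ activates $t$ |
| $\hat F_t(S)$ | the probability that one seed of $S$ alone activates $t$ |

## II. Related Work

### A. Influence Maximization

Kempe *et al.* [6] proved that influence is submodular in the LT and Independent Cascade (IC) models. Mossel and Roch [7] extended this to all submodular threshold functions, and Chen [8] proved the corresponding statement for higher-order differences. These theorems transfer a local property to the whole network. Our local functions are supermodular, so these theorems do not apply.

### B. Non-submodular Influence Maximization

Lu *et al.* [2] introduced the Sandwich strategy. Zhu *et al.* [9] applied it to group influence on hypergraphs, with a data-dependent ratio. Triggering by groups is also studied in [10].

Schoenebeck and Tao [4] and Li *et al.* [5] showed that very small violations of submodularity can cause polynomial inapproximability. We borrow their idea of amplifying weak synergy into an AND gate. The positive result of [5] has a ratio that deteriorates with the number of non-submodular users. In our results, every user may be non-submodular.

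### C. Targeted Influence and Its Estimation

Yang *et al.* [11] introduced active friending. Tong *et al.* [12] and Zhang *et al.* [1] treated general graphs, with sampling costs inversely proportional to a success probability.

In the ordinary IC model, the activation probability is two-terminal network reliability. Feng, Fu and Guo [13] recently gave an FPRAS for it, and Chen and Liu [14] gave another. These results concern independent edges, where a single seed always suffices. Our estimator uses the prediction martingale idea of [13] and the classical methods of splitting and Russian roulette [15]. The main new ingredient is the single-seed principle, which controls the variance in the presence of groups.

## III. System Model and Definitions

### A. Diffusion Model

In the *Hyperedge Linear Threshold (HLT)* model, each user $v$ has an explicit list of nonempty groups $T\subseteq V\setminus\{v\}$ with positive rational weights $w_{T,v}$. Unlisted groups have weight zero. We require
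$$d_v:=1-\sum_T w_{T,v}\ge0.$$

*Definition 1:* In a *realization*, each user $v$ independently chooses $T_v=T$ with probability $w_{T,v}$, and $T_v=\emptyset$ with probability $d_v$. The seeds are active initially. Any other user $v$ becomes active once $T_v$ is nonempty and all its members are active.

If all groups are singletons, this is the realization used in [1]. As explained in Section V, the final active set has the same law as in the threshold model with uniform thresholds and local functions
$$f_v(U)=\sum_{\emptyset\ne T\subseteq U}w_{T,v}.$$

*Definition 2:* Let $C\ge1$. A network is *$C$-bounded* if, for all users $u\neq v$,
$$\sum_{T\ni u,\ |T|\ge2}w_{T,v}\ \le\ C\,d_v\,w_{\{u\},v}.\tag{1}$$

Every ordinary LT network is $C$-bounded. If total incoming weights are at most $\rho<1$ and the left side of (1) is at most $Bw_{\{u\},v}$, we can take $C=\max\{1,B/(1-\rho)\}$.

Groups may carry most of the weight. For example, a user may choose a pair with probability $0.9$ and each of its two members with probability $0.025$. Backtracking through such users is supercritical, yet (1) holds with $C=720$. There is no restriction on degrees, depth or directed cycles.

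### B. Problem Definitions

The *estimation problem* asks for $F_t(S)$. An FPRAS returns it within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

The TAPM objective is a special case. Let $S$ consist of the start user and its out-neighbors, and let $I$ be the intermediate set. Delete all users outside $S\cup I\cup\{t\}$ and all groups containing them. This deletion preserves (1).

In the *seed selection problem*, we are given candidates $V_0\subseteq V$, a budget $1\le k\le|V_0|$ and rational values $\lambda_t\ge0$. We maximize $\sum_t\lambda_tF_t(S)$ over $S\subseteq V_0$ with $|S|\le k$. This includes both a single target and ordinary influence maximization.

### C. Property

We first show that both $d_v$ and $w_{\{u\},v}$ are needed in (1).

*Theorem 1:* Fix $\gamma\in(0,1)$ and a rational $\xi\in(0,1)$. Estimation and seed selection are NP-hard to approximate within $2^{n^{1-\gamma}}$ on acyclic HLT networks with groups of size at most two, under either of the following restrictions.

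(i) $\sum_{T\ni u,\,|T|=2}w_{T,v}\le\xi\,w_{\{u\},v}$ for all $u\ne v$.

(ii) $d_v\ge1-\xi$ for all $v$.

*Proof:* Put $\alpha=1/2$ in case (i) and $\alpha=\xi/2$ in case (ii). Given $\zeta>0$, we build a gate with two inputs. Its output is active with probability at least $\alpha$ if both inputs are active, and at most $\zeta$ otherwise. In case (ii), one user with weight $\alpha$ on the pair of inputs is such a gate.

In case (i), let $\beta=\xi/3$. Use layers $0,\dots,L$ of $L$ users each, with $L$ even. Half of layer $0$ copies one input with weight one, and the other half copies the other input. Each later user chooses from the preceding layer a uniform singleton with probability $1-\beta$, and a uniform pair with probability $\beta$. Restriction (i) holds because $2\beta/(1-\beta)\le\xi$. The output is one user of layer $L$.

If both inputs are active, all layers are active. Otherwise, the active fraction of layer $0$ is at most $1/2$. Given a fraction $x\le1/2$ in one layer, users in the next layer are independently active with probability at most
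$$(1-\beta)x+\beta x^2\le(1-\beta/2)x.$$
By Hoeffding's inequality, the next fraction exceeds $1/2$ with probability at most $e^{-L\beta^2/8}$. Hence the output is active with probability at most $Le^{-L\beta^2/8}+(1-\beta/2)^L$. For fixed $\xi$, taking $L=O(\log(2/\zeta))$ suffices.

Now take a Vertex Cover instance with $\nu$ vertices, $\mu\ge2$ edges and bound $j\le\nu$. Set
$$q=\alpha^{2\mu}2^{-\nu-3},\qquad P=q^j\alpha^{2\mu},\qquad \zeta=P/(8\mu).$$
Create a seed $s$. For each vertex, create a user with weight $q$ on $\{s\}$. For each edge, create a user with singleton weight $\alpha$ on each endpoint. Combine the edge users by a chain of $\mu-1$ gates with final output $t$.

If a cover of size at most $j$ exists, then $F_t(\{s\})\ge P$. Otherwise, activating $t$ requires more than $j$ active vertex users or a false output of some gate. Thus
$$F_t(\{s\})\le2^\nu q^{j+1}+\mu\zeta=P/4.$$

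Put $R$ copies in series, identifying each output with the next seed, and call the two ends $s$ and $t$. The probability is now at least $P^R$ or at most $(P/4)^R$. Taking $R$ to be a sufficiently large polynomial in the size of one copy gives $R>n^{1-\gamma}$. This proves the claim for estimation.

For seed selection, add a user $s'$ and a new sole target with weight $\alpha$ on $\{t\}$ and weight $\alpha(P/2)^R$ on $\{s'\}$. Let $V_0=\{s,s'\}$ and $k=1$. One candidate is better than the other by a factor of at least $2^R$, and its identity decides the instance. ■

## IV. The Proposed Sandwich

A successful backtracking produces a directed acyclic graph whose sources are seeds. We will reduce it to one source by deleting some users and replacing some groups by singletons. Each replacement costs a constant factor in probability, and deletions gain constant factors. We therefore need far fewer replacements than deletions. We also need the positions of the replacements to be cheap to specify.

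### A. Reducing an Acyclic Graph to One Source

A *diagram* $D$ is a finite directed acyclic graph with a distinguished target $t$. In-neighbors are called *parents*, and a *source* is a node without parents. Let $\|D\|$ be the number of non-source nodes, and let $\operatorname{desc}_D(y)$ be the number of proper descendants of $y$. For a node set $Q$, let $\partial Q$ be the set of nodes outside $Q$ with a parent in $Q$.

Fix an integer $A\ge1$ and put $\sigma=1/(6A+3)$.

*Definition 3:* A *$y$-support* is a subgraph $X$ of $D$ that contains $t$ and whose only source is $y$. We call $y$ its root. A node of $X$ other than $y$ is *broken* if one of its incoming edges in $D$ is missing from $X$. Let $b(X)$ count the broken nodes, and put
$$c(X)=|X|-1+A\,b(X),$$
where $|X|$ counts nodes. Let $\operatorname{rad}_y(X)$ be the largest directed distance in $D$ from $y$ to a broken node. Define $\operatorname{rad}(X)$ in the same way, measuring distance from the set of all sources of $D$. Both are zero if no node is broken.

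For $\eta,g\ge0$, we say that $D$ satisfies $\mathcal P(\eta,g)$ if it has a support $X$, rooted at a source of $D$, with
$$c(X)+\sigma\operatorname{rad}(X)\le(1+\eta)\|D\|+g.$$
Every diagram satisfies $\mathcal P(A+1,0)$, since we can take a path from a source to $t$. We will lower $\eta$ to zero by region growing, a technique known from graph partitioning [16]. One diagram is *smaller* than another if it has a smaller value of $|D|+\|D\|$.

*Lemma 1:* Suppose that all diagrams satisfy $\mathcal P(\eta,g)$, and let $\eta'=\max\{\eta-\sigma,0\}$. There is $g'\ge g$, depending only on $A$ and $g$, with the following property. If all diagrams smaller than $D$ satisfy $\mathcal P(\eta',g')$, then for every node $y$ of $D$ at least one of the following holds.

(a) There is a set $Q\ni y$ with $t\notin Q$ and $2A|\partial Q|\le|Q|-1$. All nodes of $Q$ are reachable from $y$ inside $Q$, and every non-source node outside $Q$ has a parent outside $Q$.

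(b) There is a $y$-support $Y$ with
$$c(Y)+\sigma\operatorname{rad}_y(Y)\le(1+\eta')\operatorname{desc}_D(y)+g'.$$

*Proof:* Choose $q^*\ge1$ such that
$$\bigl(1+(2A+1)\ln q\bigr)(g+A+1)\le\sigma q\quad\text{for all }q>q^*,\tag{2}$$
and put $g'=g+(A+1)q^*$.

The *closure* of a node set is obtained by repeatedly adding any non-source node whose parents all belong to the current set. Let $Z_0=\{y\}$, let $Q_i$ be the closure of $Z_i$, and let $Z_{i+1}=Q_i\cup\partial Q_i$. Within each of these sets, every node is reachable from $y$.

Suppose that (a) fails. Then $2A|\partial Q_i|>|Q_i|-1$ whenever $t\notin Q_i$. The sets therefore grow until a first index $m$ with $t\in Q_m$. Write $q_i=|Z_i|-1$ and $q=q_m$. For $i<m$ we have
$$q_{i+1}\ge\Bigl(1+\frac1{2A}\Bigr)q_i,\qquad |\partial Q_i|>\frac{q_{i+1}}{2A+1}=3\sigma q_{i+1}.$$
If $m\ge1$, then $q_1\ge1$, and so $m\le1+(2A+1)\ln q$.

*Case 1: $q\le q^*$.* Let $Y$ be the subgraph induced by $Q_m$. Its broken nodes lie in $Z_m\setminus\{y\}$. There are at most $q$ of them, all within distance $q$ of $y$. Thus (b) holds.

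*Case 2: $q>q^*$.* For $0\le i\le m$, let $D_i$ be the subgraph induced by $Q_i$, with all edges entering nodes of $Z_i$ deleted. Its sources are exactly $Z_i$, and its other nodes keep all their parents from $D$. The graph $D_m$ is smaller than $D$. Moreover,
$$\sum_{i<m}\|D_i\|\le q-|\partial Q_{m-1}|\le(1-3\sigma)q.$$

Set $t_m=t$. For $i=m,m-1,\dots,0$, choose a support $X_i$ in $D_i$ with target $t_i$ and some root $z_i\in Z_i$. Use $\mathcal P(\eta',g')$ for $i=m$ and $\mathcal P(\eta,g)$ for $i<m$. When $i\ge1$, define the next target as follows. If $z_i\in Q_{i-1}$, put $t_{i-1}=z_i$. Otherwise $z_i\in\partial Q_{i-1}$; let $t_{i-1}$ be a parent of $z_i$ in $Q_{i-1}$, and call $(t_{i-1},z_i)$ a connecting edge.

Since $z_0=y$, the union $Y$ of all $X_i$ and all connecting edges is a $y$-support. Each of its broken nodes is broken in some $X_i$ or is the head of a connecting edge. Therefore
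$$c(Y)\le\sum_{i=0}^m c(X_i)+m(A+1).$$
All nodes of $Y$, except the non-root nodes of $X_m$, lie in $Z_m$. Hence $\operatorname{rad}_y(Y)\le q+\operatorname{rad}(X_m)$, where the last radius is taken in $D_m$. Using (2), we obtain
$$\begin{aligned}
c(Y)+\sigma\operatorname{rad}_y(Y)
&\le(1+\eta)(1-3\sigma)q+m(g+A+1)+\sigma q+(1+\eta')\|D_m\|+g'\\
&\le(1+\eta-\sigma)q+(1+\eta')\|D_m\|+g'.
\end{aligned}$$
Finally, $q+\|D_m\|=|Q_m|-1\le\operatorname{desc}_D(y)$, which gives (b). ■

In alternative (a), write $q=|Q|-1$. The nodes of $\partial Q$ are within distance $q+1$ of $y$. If $\partial Q\ne\emptyset$, then $q\ge2$, and since $\sigma\le1/9$,
$$A|\partial Q|+\sigma(q+1)\le q.\tag{3}$$
If $\partial Q=\emptyset$, deleting $Q$ breaks no node.

*Lemma 2:* There is $g_0=g_0(A)$ such that every diagram satisfies $\mathcal P(0,g_0)$.

*Proof:* Suppose that all diagrams satisfy $\mathcal P(\eta,g)$. We prove $\mathcal P(\eta',g')$ by induction on $|D|+\|D\|$. Apply Lemma 1 to any source $y$. Alternative (b) gives the claim directly.

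In alternative (a), the diagram $D-Q$ is smaller than $D$. Its sources are sources of $D$, and $\|D-Q\|=\|D\|-q$ with $q=|Q|-1$. Take the support given by induction and view it in $D$. Its additional broken nodes lie in $\partial Q$. By (3), its value of $c+\sigma\operatorname{rad}$ increases by at most $q$. This completes the induction.

Starting from $\mathcal P(A+1,0)$, we reach $\eta=0$ after $(A+1)/\sigma$ applications. ■

Lemma 2 bounds the number of broken nodes. The next lemma also confines them to the beginning of the support.

*Lemma 3:* There is $g=g(A)$ such that every diagram $D$ has a support $X$, rooted at a source of $D$, with the following properties. Here $r=\|D\|-(|X|-1)$ is the number of deleted non-source nodes.

1) Every node of $X$ reaches $t$ in $X$, and every broken node has exactly one parent in $X$.

2) At most $(r+g)/A$ nodes are broken.

3) In every topological order of $X$, the broken nodes occur among the first $18A^2(r+g)$ positions.

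*Proof:* Among supports rooted at sources of $D$, choose $X$ minimizing $c(X)+\sigma\operatorname{rad}(X)$. Break ties by the number of edges. Deleting the nodes that do not reach $t$ would lower the objective. Deleting a second incoming edge of a broken node would preserve it. Thus property 1 holds.

Lemma 2 gives
$$A\,b(X)+\sigma\operatorname{rad}(X)\le r+g_0.\tag{4}$$

Let $y$ be a broken node. Apply Lemma 1 to $X$, viewed as a diagram itself, with $\eta=0$ and constant $g_0$. Denote the resulting constant by $g_1$. The hypotheses hold by Lemma 2.

In alternative (a), $X-Q$ is a support with the same root and $q+1$ fewer nodes. Its new broken nodes lie in $\partial Q$, within distance $\operatorname{rad}(X)+q+1$ of the sources of $D$. By (3), its objective is strictly smaller, a contradiction.

Hence alternative (b) gives a $y$-support $Y$ in $X$. Let $\pi$ be a shortest path in $D$ from the sources to $y$. It has $\ell\le\operatorname{rad}(X)$ edges. Then $X'=\pi\cup Y$ is a support rooted at a source of $D$. Each broken node of $X'$ lies on $\pi$, is broken in $Y$ relative to $X$, or is broken in $X$ relative to $D$. Also, $\operatorname{rad}(X')\le\operatorname{rad}(X)+\operatorname{rad}_y(Y)$, with the last radius taken in $X$. It follows that
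$$c(X')+\sigma\operatorname{rad}(X')\le(A+1)\ell+\operatorname{desc}_X(y)+g_1+A\,b(X)+\sigma\operatorname{rad}(X).$$
By the minimality of $X$,
$$|X|-\operatorname{desc}_X(y)\le(A+1)\operatorname{rad}(X)+g_1+1.$$
The left side bounds the position of $y$ in any topological order. Now use (4) and $(A+1)/\sigma\le18A^2$. Properties 2 and 3 follow with $g=g_0+g_1+1$. ■

### B. Submodular Lower and Upper Bounds

For a realization, let $R_t$ be the set of users that activate $t$ when used as the only seed. Then
$$\hat F_t(S)=\Pr[S\cap R_t\ne\emptyset].$$
This is an average of coverage functions, so it is monotone and submodular.

*Theorem 2:* For every $C\ge1$ there is a constant $K=K(C)$ such that, in every $C$-bounded HLT network and for all $S$ and $t$,
$$\hat F_t(S)\le F_t(S)\le K\hat F_t(S).$$
In particular, $F_t(S)\le K\sum_{v\in S}F_t(\{v\})$.

*Proof:* The first inequality follows from monotonicity. For the second, we may assume $t\notin S$.

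*Step 1: Marked witnesses.* We add marks to the realization. A user choosing a group of size at least two is always marked. A user $v$ choosing a singleton is marked independently with probability $d_v$. A user choosing $\emptyset$ is not marked. Summing (1) over $u$ gives
$$\Pr[v\text{ is marked}]\le(1+C)d_v=(1+C)\Pr[T_v=\emptyset].\tag{5}$$

Backtrack from $t$. At each reached user $v\notin S$, add the edges from $T_v$ to $v$, and do not expand seeds. The target is activated exactly when no expanded user chooses $\emptyset$ and the resulting graph is acyclic. Indeed, an active non-seed is activated after all members of its group, and the converse follows in topological order.

In this case, we call the graph, with the marks of its non-seeds, a *witness* $W$. Its probability $\omega(W)$ is the product of the probabilities of its choices and marks. Different witnesses are disjoint events. Thus
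$$F_t(S)=\sum_W\omega(W),\qquad \sum_{W\text{ with one seed}}\omega(W)\le\hat F_t(S).\tag{6}$$
We consider only witnesses of positive probability.

*Step 2: Reduction to one seed.* Put $\kappa=(1+C)/(2+C)$. Choose an integer $A$ so large that
$$(18eCA^3)^{1/A}\le\kappa^{-1/2},\tag{7}$$
and let $g=g(A)$ be as in Lemma 3.

An unmarked non-seed of $W$ has exactly one parent. From any node, follow these parents until a marked node or a seed is reached, and call the result its *anchor*. Marked nodes and seeds are their own anchors. Let $D(W)$ be the diagram on the marked nodes and seeds of $W$ in which the parents of a marked node $z$ are the anchors of the members of $T_z$. Its target is the anchor of $t$.

Apply Lemma 3 to $D(W)$. Let $X$ be the support, $J$ its set of broken nodes, and $r$ the number of deleted non-source nodes. Every $z\in J$ has $|T_z|\ge2$ and keeps one parent in $X$. Choose $u_z\in T_z$ whose anchor is that parent, and replace $T_z$ by the marked singleton $\{u_z\}$. Then backtrack from $t$ again.

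We obtain a witness $W'$. By property 1 of Lemma 3, $D(W')=X$. Hence $W'$ has one seed, and exactly $r$ marked nodes of $W$ lie outside $W'$. Fix one such triple $(W',J,r)$ for each $W$.

*Step 3: Witnesses with a given triple.* Fix $(W',J,r)$. To recover $W$, first specify the original groups $T_z\ni u_z$ for $z\in J$. By (1), these choices contribute, relative to $\omega(W')$, a total factor of at most
$$\prod_{z\in J}\ \sum_{T\ni u_z,\,|T|\ge2}\frac{w_{T,z}}{d_z\,w_{\{u_z\},z}}\le C^{|J|}.$$
The denominators are positive by (1), since the original groups have positive weight.

Next, backtrack from the members of these groups, stopping at $S$ and at the nodes of $W'$. This recovers the rest of $W$. To see this, take a path in $W$ from a deleted node to $t$. Its first node in $W'$ has lost a parent, and so belongs to $J$.

Regard this second backtracking as a random experiment that reveals fresh choices and marks one user at a time. Different witnesses give disjoint outcomes, and the probability of an outcome is the remaining factor of $\omega(W)$. Each such outcome has $r$ marks and no empty choice. By (5), given the past and given that the next user is marked or chooses $\emptyset$, it is marked with probability at most $\kappa$. The outcomes therefore have total probability at most $\kappa^r$. Hence
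$$\sum_{W\mapsto(W',J,r)}\omega(W)\le\omega(W')\,C^{|J|}\kappa^r.\tag{8}$$

*Step 4: Summation.* Fix $W'$, a topological order of $D(W')$, and $r$. By Lemma 3, $J$ has at most $(r+g)/A$ elements, all among the first $18A^2(r+g)$ positions. With $x=1/(18A^3)$, inequality (7) gives
$$\sum_JC^{|J|}\le(C/x)^{(r+g)/A}(1+x)^{18A^2(r+g)}\le(18eCA^3)^{(r+g)/A}\le\kappa^{-(r+g)/2}.$$
Sum (8) over $J$, $r\ge0$ and $W'$, and use (6). The theorem follows with
$$K=\frac{\kappa^{-g/2}}{1-\sqrt\kappa}.$$
■

## V. Performance Analysis

### A. Estimating the Activation Probability

Fix a $C$-bounded network and a nonempty seed set $S$, and write $p_v=F_v(S)$. We reveal the diffusion by yes-or-no questions.

Maintain the known active set $U$, initially $S$, and levels $\ell_v$, initially zero. Take the first $v\notin U$ with $f_v(U)>\ell_v$, and ask whether $\emptyset\ne T_v\subseteq U$. The answer is yes with conditional probability
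$$\frac{f_v(U)-\ell_v}{1-\ell_v}.\tag{9}$$
If it is yes, add $v$ to $U$. Otherwise, set $\ell_v=f_v(U)$. After at most $n^2$ questions, no question remains and $U$ is the final active set. A *history* $h$ is a sequence of answers of positive probability, and $U(h)$ is its active set.

*Lemma 4:* For every history $h$,
$$\Pr[t\text{ is activated}\mid h]\le Kp_t\sum_{v\in U(h)}\frac1{p_v}.$$

*Proof:* Take independent uniform thresholds $\theta_v\in(0,1]$, and ask instead whether $\theta_v\le f_v(U)$. The transition probabilities are again (9). Thus the two processes have the same law for every seed set, and we may argue with thresholds.

Given $h$, the thresholds outside $U(h)$ are independent and uniform on $(\ell_v,1]$. Raising thresholds can only shrink the final active set. Together with Theorem 2, this gives
$$\Pr[t\text{ is activated}\mid h]\le F_t(U(h))\le K\sum_{v\in U(h)}F_t(\{v\}).$$

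Harris's inequality [17] states that two decreasing events of independent real random variables are nonnegatively correlated. The events that $S$ activates $v$ and that $\{v\}$ activates $t$ are decreasing in the thresholds. Together they imply that $S$ activates $t$. Hence $p_t\ge p_vF_t(\{v\})$. Since $p_v>0$ for $v\in U(h)$, the lemma follows. ■

Algorithm 1 maintains a list of weighted histories. It uses the current weights in place of the unknown numbers $p_v$.

---

**Algorithm 1:** Branch and Thin.

**Input:** network, $S$, integer $N$
**Output:** a list $\mathcal L$ of weighted histories

1. Initialize $\mathcal L$ with the empty history and weight one.
2. **Repeat** steps 3–5 a total of $n^2$ times.
3. Replace each unfinished $(h,a)\in\mathcal L$ by its two extensions, splitting $a$ according to (9). Discard zero weights.
4. For each $v$, let $M_v$ be the total weight of the histories with $v\in U(h)$.
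5. **For** each $(h,a)$, put $\Phi(h)=\sum_{v\in U(h)}1/M_v$, and let $\tau(h)$ be the largest integer power of two not exceeding $1/(N\Phi(h))$. **If** $a<\tau(h)$, independently raise the weight to $\tau(h)$ with probability $a/\tau(h)$, and otherwise delete the pair.
6. **Return** $\mathcal L$.

---

*Theorem 3:* For every fixed $C$, both $F_t(S)$ and $\hat F_t(S)$ admit an FPRAS on $C$-bounded HLT networks.

*Proof:* Both values are zero for $S=\emptyset$. Otherwise, let $\mathcal E$ be any event that implies the activation of $t$ and can be checked from the realization in polynomial time. We first estimate $\Pr[\mathcal E]$ within $3\varepsilon p_t$, where $0<\varepsilon<1$. Take $N=\lceil256n^3K/\varepsilon^2\rceil$.

For any event $\mathcal A$, define its prediction after iteration $j$ by
$$H_j(\mathcal A)=\sum_{(h,a)\in\mathcal L}a\Pr[\mathcal A\mid h].$$
Step 3 preserves this sum, and step 5 preserves it in expectation. Thus $H_j(\mathcal A)$ is a nonnegative martingale with initial value $\Pr[\mathcal A]$. If $p_t=0$, no listed history activates $t$ and our estimate will be zero. So assume $p_t>0$.

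Let $\mathcal A_v$ be the event that $v$ is activated. For the analysis, stop all these martingales when $H_j(\mathcal A_v)>16np_v$ for some $v$. By the maximal inequality and a union bound, this happens with probability at most $1/16$.

In an iteration $j$ that starts before stopping, we have $M_v\le H_{j-1}(\mathcal A_v)\le16np_v$. Lemma 4 then gives
$$\tau(h)\Pr[\mathcal E\mid h]\le16nKp_t/N.$$
The decisions in step 5 are independent. Hence the conditional variance added to the prediction of $\mathcal E$ is at most
$$\sum_{(h,a)}a\,\tau(h)\Pr[\mathcal E\mid h]^2\le\frac{16nKp_t}{N}H_{j-1}(\mathcal E).$$
Since $\mathbb E H_{j-1}(\mathcal E)\le p_t$, the stopped martingale has final variance at most $16n^3Kp_t^2/N$. By Chebyshev's inequality, its error exceeds $\varepsilon p_t$ with probability at most $1/16$. The same holds for $\mathcal A_t$.

All final histories are finished. Thus the final prediction $Z$ of $\mathcal A_t$ is the total weight of the histories with $t\in U(h)$. If $Z=0$, return zero. Otherwise, draw $\lceil4/\varepsilon^2\rceil$ of these histories independently, in proportion to their weights, and complete each to a random realization. This is easy because each question concerns one choice $T_v$, so the conditional law is a product.

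Return $Z$ times the fraction of samples in $\mathcal E$. This differs from the final prediction of $\mathcal E$ by at most $\varepsilon Z$, with probability at least $15/16$. Altogether, the error is at most $3\varepsilon p_t$ with probability at least $3/4$.

The expected list size after step 5 is at most
$$\sum_{(h,a)}\frac a{\tau(h)}\le2N\sum_{(h,a)}a\,\Phi(h)\le2nN.$$
Abort if the list size after step 5 ever exceeds $40n^3N$. This has probability at most $1/20$. Every weight is a power of two times a product of at most $n^2$ transition probabilities, and its bit length remains polynomial. The running time is therefore polynomial. Taking the median of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$.

Choosing $\mathcal E=\mathcal A_t$ and rescaling $\varepsilon$ gives the FPRAS for $F_t(S)$. For $S=\{v_1,\dots,v_j\}$, write
$$\hat F_t(S)=\sum_{i=1}^j\Pr[v_i\in R_t,\ v_1,\dots,v_{i-1}\notin R_t].$$
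Run the estimator with seed set $\{v_i\}$ to approximate the $i$th term within $\varepsilon F_t(\{v_i\})/j$, with failure probability $\delta/j$. Since $F_t(\{v_i\})\le\hat F_t(S)$, the sum has relative error at most $\varepsilon$. ■

### B. Approximation Ratio

*Theorem 4:* For every fixed $C$, seed selection on $C$-bounded HLT networks has a $(1-1/e-\varepsilon)/K(C)$-approximation. It succeeds with probability at least $1-\delta$ and runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

*Proof:* Apply the greedy algorithm [18] to the monotone submodular function $\Psi(S)=\sum_t\lambda_t\hat F_t(S)$. By Theorem 3, all queried values can be estimated within relative error $\varepsilon/(2k)$, with total failure probability $\delta$.

Let $\Psi^*$ be the optimum of $\Psi$, and let $S_i$ be the set after $i$ steps. By submodularity, some candidate closes a $1/k$ fraction of the remaining gap. The estimation error loses at most $\varepsilon\Psi^*/k$. Thus
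$$\Psi^*-\Psi(S_{i+1})\le(1-1/k)\bigl(\Psi^*-\Psi(S_i)\bigr)+\varepsilon\Psi^*/k,$$
and so $\Psi(S_k)\ge(1-1/e-\varepsilon)\Psi^*$. By Theorem 2, the true value of $S_k$ is at least $\Psi(S_k)$, and the true optimum is at most $K\Psi^*$. ■

*Corollary 1:* Fix $B>0$ and $0<\rho\le1$. Consider HLT networks in which total incoming weights are at most $\rho$ and $\sum_{T\ni u,\,|T|\ge2}w_{T,v}\le Bw_{\{u\},v}$ for all $u\ne v$. If $\rho<1$, estimation has an FPRAS and seed selection has a randomized constant-factor approximation. If $\rho=1$, both are NP-hard to approximate within $2^{n^{1-\gamma}}$ for every $\gamma\in(0,1)$.

*Proof:* For $\rho<1$, use Theorems 3 and 4 with $C=\max\{1,B/(1-\rho)\}$. For $\rho=1$, use Theorem 1(i) with $\xi\le B$. ■

## VI. Conclusion and Future Work

Under condition (1), cooperation between different seeds raises the activation probability of a target by at most a constant factor, however large or deep the network is. This gives a data-independent sandwich, an FPRAS and constant-factor seed selection for a class of complex contagions. For a bounded ratio of group weight to individual weight, total weight one is the exact threshold of tractability, unless NP = RP.

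Our constant $K(C)$ is far too large for practical use, and its true growth in $C$ is open. The proof also uses the fact that each user chooses only one group. It remains open whether the single-seed principle holds for normalized cascade models in which several groups act independently.
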